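# Beyond Global Non-Negativity: The Limits of Non-Monotone Adaptive Submodular Maximization subject to Knapsack and $k$-System Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known constant-factor policies for non-monotone adaptive submodular maximization assume that the utility is non-negative on all sets, including sets that no policy may select. We determine how much of this assumption is needed. If the utility is non-negative on unions of two feasible sets, we obtain ratio $\frac18$ for a knapsack and $\frac1{4k+2}$ for a $k$-system, without pointwise submodularity. If it is only required to be non-negative on feasible sets, polynomially many value queries give no constant ratio. In that case, with $r$ the largest size of a feasible set, the best ratio for a knapsack is $\Theta(1/\log r)$ with pointwise submodularity and $\Theta(1/\sqrt r)$ without it. With or without pointwise submodularity, it is $\Theta(1/\log r)$ for a cardinality constraint, $\Theta(1/r)$ for $k$-systems with $k\ge2$, and $O(1/\sqrt r)$ for a partition matroid. The hardness results hold for infinitely many $r$. They apply to randomized algorithms that know the (correlated) prior and make up to $2^{n^{1/6}}$ queries on $n$ items.

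## 1. Introduction

Golovin and Krause (2011) introduced adaptive submodularity and analyzed the greedy policy for adaptive monotone utilities. For non-monotone utilities that are also pointwise submodular, constant ratios were obtained for a cardinality constraint (Gotovos et al. 2015), a knapsack (Amanatidis et al. 2020) and a $k$-system (Han et al. 2021). Tang (2021a, 2021b) then removed pointwise submodularity in all three settings.

These works all assume that the utility is non-negative on every set. Their proofs use this on infeasible sets: the key lemma of Tang (2021b) is applied to a concatenation of three feasible policies. Yet an objective with a redundancy penalty can be non-negative within the budget and negative beyond it. This leads to the following question: how far can the non-negativity assumption be weakened, and does pointwise submodularity remain dispensable when it is?

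We show that three feasible sets can be reduced to two, but not to one. When only feasible sets are guaranteed non-negative utility, pointwise submodularity matters a great deal. Under a knapsack constraint, it separates a logarithmic loss from a polynomial one, and both rates are tight. The cause is adaptivity, since with deterministic states the same knapsack problem has a constant ratio (see the remark in Section 4.3). Table 1 summarizes the results.

| Source | Constraint | Non-negative on | Pointwise submodular? | Ratio |
|---|---|---|---|---|
| Tang (2021a) | cardinality | all sets | not required | $1/e$ |
| Tang (2021b) | knapsack | all sets | not required | $1/10$ |
| Tang (2021b) | $k$-system | all sets | not required | $1/(2k+4)$ |
| Theorem 5 | knapsack | unions of two feasible sets | not required | $1/8$ |
| Theorem 8 | $k$-system | unions of two feasible sets | not required | $1/(4k+2)$ |
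| Theorems 1, 3 | knapsack | feasible sets | **not required** | $\Theta(1/\sqrt r)$ |
| Theorems 2, 4 | knapsack | feasible sets | **required** | $\Theta(1/\log r)$ |
| Theorems 2, 4 | cardinality | feasible sets | either | $\Theta(1/\log r)$ |
| Theorem 6 | partition matroid | feasible sets | either | $O(1/\sqrt r)$ |
| Theorem 7 | $k$-system, $k\ge2$ | feasible sets | either | $\Theta(1/r)$ |

*Table 1. The last five rows concern the best ratio attainable with polynomially many queries.*

Our hard instances take large negative values on infeasible sets. They therefore do not limit the constants attainable under global non-negativity.

In the non-adaptive setting, signed objectives have been treated through a linear cost term (Harshaw et al. 2019) and through curvature (Chen and Kuhnle 2026). Pedramfar and Aggarwal (2027) study monotone objectives when queries must be feasible. We are not aware of earlier bounds for the adaptive problem considered here.

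We use several existing ideas. The hard priors use XOR secret sharing for monotone formulas (Benaloh and Leichter 1988). The query bound is a hidden-set argument in the style of Nemhauser and Wolsey (1978). The policies build on random greedy and the sampling lemma of Buchbinder et al. (2014), and on the deferred coin flips of Feldman et al. (2017) and Amanatidis et al. (2020).

## 2. Preliminaries

We write $S+e$ for $S\cup\{e\}$ and $x^+$ for $\max\{x,0\}$.

### 2.1. Items and States

There is a set $E$ of $n$ items and a finite set $O$ of states. A random realization $\Phi:E\to O$ is drawn from a known prior, and selecting $e$ reveals $\Phi(e)$. A partial realization $\psi$ records the states of a subset $\mathrm{dom}(\psi)$. We consider only realizations and partial realizations of positive probability. The utility is a function $f:2^E\times O^E\to\mathbb R$.

### 2.2. Policies and Problem Formulation

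A policy $\pi$ selects items one at a time, using its observations and private coins. Its expected utility is $f_{avg}(\pi)$. The concatenation $\pi@\sigma$ runs $\pi$ and then a fresh run of $\sigma$ on the same realization. Thus $f_{avg}(\pi@\sigma)=f_{avg}(\sigma@\pi)$.

The feasible sets form a downward-closed family, and $r\ge1$ is their largest size.

- Under a *knapsack constraint*, items have costs $0<c_e\le b$, and $S$ is feasible if $c(S)=\sum_{e\in S}c_e\le b$.
- A *cardinality constraint* is the case $c_e=1$, $b=r$.
- In a *$k$-system*, the maximal feasible subsets of any set differ in size by a factor of at most $k$.

Let $\pi^{opt}$ be a best policy that always selects a feasible set, and let $\mathrm{OPT}=f_{avg}(\pi^{opt})$.

An algorithm knows the constraint and the prior. It accesses $f$ through queries that return $\mathbb E[f(S,\Phi)\mid\psi]$ for any $S$ and $\psi$. We call it *query-bounded* if it makes at most $2^{n^{1/6}}$ queries in each run. It may be randomized, and its computation is unrestricted.

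### 2.3. Submodularity and Non-Negativity

For $S=\mathrm{dom}(\psi)$, let $\Delta(e\mid\psi)=\mathbb E[f(S+e,\Phi)-f(S,\Phi)\mid\psi]$. This is zero if $e\in S$.

**Definition 1** (Golovin and Krause 2011). The function $f$ is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *pointwise submodular* if every $f(\cdot,\phi)$ is submodular.

**Definition 2.** The function $f$ is *$j$-fold non-negative* if $f(S,\phi)\ge0$ for every $\phi$ and every union $S$ of $j$ feasible sets.

Throughout, $f$ is adaptive submodular and at least 1-fold non-negative. Put $f_0=\mathbb E f(\emptyset,\Phi)$ and $v=\max_e\Delta(e\mid\emptyset)^+$. Let $\pi^1$ select an item of largest marginal if $v>0$, and nothing otherwise. Then $f_{avg}(\pi^1)=f_0+v$.

The utility of a policy is $f_0$ plus the expected sum of its items' marginals at the times they are selected. Hence, if $\sigma'$ continues $\sigma$ by selecting a further set $X$, and $\psi$ is the final observation of $\pi$, then
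$$f_{avg}(\pi@\sigma')-f_{avg}(\pi@\sigma)\le\mathbb E\sum_{e\in X}\Delta(e\mid\psi)^+.\tag{1}$$

### 2.4. Sparse Policies

A policy $\pi$ is *$\rho$-sparse* if it works in rounds of the following form. It first *proposes* a set of at most $1/\rho$ items, each never proposed before and each with positive current marginal. That marginal is the item's *weight* $w(e)$. Using fresh coins, it then selects at most one of these items, each with probability exactly $\rho$.

If $V$ is the set of all proposed items, the gain of $\pi$ is
$$g:=f_{avg}(\pi)-f_0=\rho\,\mathbb E[w(V)].\tag{2}$$

**Lemma 1.** *Let $\pi$ be $\rho$-sparse and let $\sigma$ be any policy. Suppose $f$ is always non-negative on the union of $V$ and the set selected by $\sigma$. Then $f_{avg}(\sigma@\pi)\ge(1-\rho)f_{avg}(\sigma)$.*

*Proof:* Let $\omega$ be the final observation of $\sigma$, and let $\psi_e$ be the observation of $\pi$ when it proposes $e$. Put $Z=\mathbb E\sum_{e\in V}\Delta(e\mid\omega\cup\psi_e)$. Then $f_{avg}(\sigma@\pi)=f_{avg}(\sigma)+\rho Z$.

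Let $\pi^+$ select every proposed item while simulating $\pi$, showing the simulation only the states that $\pi$ would see. When $\sigma@\pi^+$ reaches a proposed item $e$, it has observed at least $\omega\cup\psi_e$. So the marginal of $e$ is at most $\Delta(e\mid\omega\cup\psi_e)$, and both are zero if $\sigma$ selected $e$. Therefore $0\le f_{avg}(\sigma@\pi^+)\le f_{avg}(\sigma)+Z$, which gives the claim. $\Box$

## 3. Locked Instances

All our hard instances consist of a gate followed by levels. Selecting the right items in one level reveals the right items in the next. A level can contribute negatively only after it has been revealed. By then, the earlier levels have supplied enough utility to cover any loss that is still feasible.

### 3.1. Instance Design

**The gate.** There are $m$ pairs of disjoint non-empty blocks of items, $G_{j,0}$ and $G_{j,1}$. For $\alpha\in\{0,1\}^m$, the set $G_\alpha=\bigcup_jG_{j,\alpha_j}$ is a *key*. The constraint will ensure that a feasible set contains at most one key.

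**The levels.** The other items form ordered sets $E_1,\dots,E_L$. Level $\ell$ has a random vector $\theta_\ell$ of item *types*, and different levels are independent. One type is called *good*. The *label* of an item is a fixed function of its type. The *target* $K_\ell$ consists of the first $s_\ell$ good items of $E_\ell$, and it does not exist if there are fewer. The union of a key and the targets will always be feasible.

The *depth* $d(S)$ is $0$ if $S$ contains no key. Otherwise it is the largest $\ell\le L$ such that $K_1,\dots,K_{\ell-1}$ exist and lie in $S$.

**The prior.** Encode $\theta_\ell$ as a binary string. Every item in the gate or in a level before $\ell$ receives a string $\xi_\ell(e)$ of the same length. Let $\mu_\ell$ be the uniform distribution on families of such strings in which the two blocks of each pair have equal XOR.

Given all types, the families $\xi_1,\dots,\xi_L$ are independent. If $K_1,\dots,K_{\ell-1}$ exist, we draw $\xi_\ell$ from $\mu_\ell$ conditioned on
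$$\bigoplus_{e\in G_\alpha\cup K_1\cup\dots\cup K_{\ell-1}}\xi_\ell(e)=\theta_\ell.\tag{3}$$
The left side does not depend on $\alpha$. If one of these targets does not exist, we draw $\xi_\ell$ from $\mu_\ell$. The state of an item consists of its label, if it has one, and its strings.

**The utility.** Each level has a *locked* function $P_\ell(T)$ and an *unlocked* function $U_\ell(T)$ of $T\subseteq E_\ell$. The first depends only on the labels in $T$, while the second may depend on their types.

Fix a secret $\alpha^*$, and call every other key *wrong*. A feasible set containing a wrong key has utility $0$. Every other feasible set has utility
$$f(S,\phi)=1+\sum_{\ell\le d(S)}U_\ell(S\cap E_\ell)+\sum_{\ell>d(S)}P_\ell(S\cap E_\ell).\tag{4}$$
Let $\Lambda\ge1$ bound the absolute values in (4) over all secrets. An infeasible set $S$ has utility $-\Lambda3^{|S|}$. Only the utility depends on the secret.

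### 3.2. Analysis

We first describe what an observation reveals.

**Lemma 2.** *A partial realization $\psi$ with domain $S$ determines $d=d(S)$ and $\theta_1,\dots,\theta_d$. Given $\psi$, the vectors $\theta_{d+1},\dots,\theta_L$ are independent, and each follows its prior conditioned on its observed labels.*

*Proof:* If $S$ contains a key, (3) gives $\theta_1$ and hence $K_1$. If $K_1\subseteq S$, it gives $\theta_2$, and so on. This proves the first claim.

Fix any types consistent with the decoded vectors. For $\ell\le d$, the law of $\xi_\ell$ depends only on those vectors. For $\ell>d$, we claim that $\xi_\ell|_S$ has the same law as under $\mu_\ell$. This is immediate if (3) is not imposed.

Otherwise, either $d\ge1$ and $S$ misses an item of $K_d$, or $d=0$ and $S$ misses an item in each block of some pair. XOR a fixed string into the strings of these one or two items. This preserves $\mu_\ell$ and $\xi_\ell|_S$, and it shifts the left side of (3) by that string. So under $\mu_\ell$ the left side is uniform and independent of $\xi_\ell|_S$, which proves the claim.

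Thus the likelihood of the observed strings does not depend on $\theta_{d+1},\dots,\theta_L$. Bayes' rule finishes the proof. $\Box$

For $T\subseteq E_\ell$, define the following quantities, each conditioned on the labels in $T$:
$$\delta_\ell(e\mid T)=\mathbb E[P_\ell(T+e)-P_\ell(T)],\qquad D_\ell(T)=\mathbb E[P_\ell(T)-U_\ell(T)],$$
$$\kappa_\ell(T)=\Pr[K_\ell\text{ exists and lies in }T].$$
Call $T$ *admissible* if its union with some key is feasible. We require three conditions, the first two for every type vector.

- **(A)** $\delta_\ell(e\mid T)$ is non-increasing in $T$, as long as $e\notin T$ and $T+e$ is feasible.
- **(B)** On admissible sets, $U_\ell$ is submodular and $U_\ell(T+e)-U_\ell(T)\le\delta_\ell(e\mid T)$. On these sets, $P_\ell$ and $D_\ell$ are non-negative and non-decreasing.
- **(C)** If $\ell<L$, the types within level $\ell$ are independent.

**Lemma 3.** *Under (A)–(C), $f$ is adaptive submodular. Suppose also that, for every type vector, each $P_\ell$ is submodular and each $P_\ell-U_\ell$ is non-negative and non-decreasing on admissible sets. Then $f$ is pointwise submodular.*

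*Proof:* We first show that $\kappa_\ell$ is non-decreasing for $\ell<L$. Let $T\subseteq T'$. Draw the types given the labels of $T$, and then redraw those in $T'\setminus T$ given their labels. By (C), the result has the law given the labels of $T'$. If the first $s_\ell$ good items lay in $T$ before the redraw, the first $s_\ell$ good items lie in $T'$ after it.

Now let $\psi\subsetneq\psi'$ have domains $S$ and $S'$, and let $e\notin S'$.

*Case 1: $S'+e$ is infeasible.* Every realized marginal of $e$ at $S'$ is at most $-2\Lambda3^{|S'|}$. Every realized marginal at $S$ is at least $-\Lambda3^{|S|+1}-\Lambda\ge-2\Lambda3^{|S'|}$.

*Case 2: $S'+e$ is feasible and contains a wrong key.* On subsets of $S'+e$ that do not contain this key, $f=1+\sum_\ell P_\ell$. This is positive, non-decreasing and determined by the labels. There are three possibilities.

- If $S+e$ does not contain the key, then $\Delta(e\mid\psi)\ge0\ge\Delta(e\mid\psi')$.
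- If $S$ contains it, both marginals are zero.
- Otherwise $e$ completes the key at both sets, and the marginals are $-f(S)\ge-f(S')$.

*Case 3: $S'+e$ is feasible and contains no wrong key.* Let $d=d(S)$. Adding $e$ raises the depth exactly when it completes $G_{\alpha^*}$ with $d=0$, or completes $K_d$ with $1\le d<L$. This event is determined by $\psi$. By (4) and Lemma 2,
$$\Delta(e\mid\psi)=\mathrm{own}(\psi)-\mathbf 1[e\text{ raises the depth}]\sum_{\ell>d}D_\ell(S\cap E_\ell)\prod_{d<i<\ell}\kappa_i(S\cap E_i).$$
Here $\mathrm{own}(\psi)$ is $0$ for a gate item. For $e\in E_\ell$, it is $\delta_\ell(e\mid S\cap E_\ell)$ if $\ell>d$, and the marginal of $U_\ell$ if $\ell\le d$. Since $d(S')\ge d$, conditions (A) and (B) give $\mathrm{own}(\psi')\le\mathrm{own}(\psi)$.

The subtracted term is always non-negative. If $e$ raises the depth at $S$, then $d(S')=d$ because $e\notin S'$, and $e$ raises the depth at $S'$ too. All factors in the sum are non-negative and non-decreasing. So the subtracted term is at least as large at $\psi'$, which completes this case.

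For pointwise submodularity, fix a realization and repeat the three cases. Replace $\delta_\ell$ by the realized marginal of $P_\ell$, replace $D_\ell$ by $P_\ell-U_\ell$, and replace $\kappa_\ell$ by the indicator of its event. The additional hypotheses give (A) and (B) for these quantities. $\Box$

Let $A$ be the largest expected utility of a feasible policy that never completes a key. By Lemma 2, such a policy learns about the types only through labels.

**Lemma 4.** *Consider a family of 1-fold non-negative locked instances with $m=\Omega(n^{1/5})$ and $\Lambda\le\mathrm{poly}(n)$. For large $n$, every query-bounded algorithm has expected utility at most $A+1$ for some secret. If all targets exist with probability at least $1/2$ and $U_\ell(K_\ell)=u_\ell$, then $\mathrm{OPT}\ge\frac12\sum_\ell u_\ell$ for every secret.*

*Proof:* For the second claim, select $G_{\alpha^*}$, then $K_1$, then $K_2$, and so on while the targets exist. By Lemma 2 this is a policy.

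For the first claim, let $f_\bot$ be the utility in which all keys are wrong. We may force the algorithm to respect its query limit and the constraint on any oracle. Its expected utility under $f_\bot$ is at most $A$, since stopping just before completing a key cannot lower that utility.

Fix the coins and the realization, and run the algorithm with $f_\bot$. Its feasible queries and its final set contain at most $2^{n^{1/6}}+1$ keys in total. If $G_{\alpha^*}$ is not among them, the run and its utility are the same under $f$. For a uniformly random secret, the expected utility is therefore at most
$$A+\Lambda\,(2^{n^{1/6}}+1)\,2^{-m}\le A+1.\qquad\Box$$

Three of our four constructions use independent types, distinct integers $s_\ell\ge1$, and $16s_\ell$ good items in level $\ell$ in expectation. By the Chernoff bound, some target is then missing with probability at most $\sum_\ell e^{-2s_\ell}<1/2$. These constructions also have $u_\ell=\ell$, so
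$$\mathrm{OPT}\ge L^2/4.\tag{5}$$

Two of them use the following level. In a *standard level* with parameters $q\in(0,1)$, $\nu>0$ and $t\ge1$, each item is independently good with probability $q$ and bad otherwise. Labels equal types. For a set with $y$ good and $x$ bad items,
$$P=\nu\,(y+\min\{x,t\}),\qquad U=P-\nu xy/t.$$

**Lemma 5.** *A standard level satisfies all hypotheses of Lemma 3.*

*Proof:* Put $\gamma=\min\{1,(t-x)^+\}$. Then $\delta=\nu(q+(1-q)\gamma)$ is non-increasing and at least $\nu\gamma$. The marginal of $U$ is $\nu(1-x/t)\le\nu\gamma$ for a good item and $\nu(\gamma-y/t)\le\nu\gamma$ for a bad item. Both marginals are non-increasing. Finally, $P$ is submodular, and both $P$ and $P-U=\nu xy/t$ are non-negative and non-decreasing. $\Box$

## 4. Knapsack Constraint

### 4.1. Hard Instances

**Theorem 1.** *For infinitely many $r$, every query-bounded algorithm has ratio $O(1/\sqrt r)$ on some knapsack instance whose utility is adaptive submodular and 1-fold non-negative.*

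*Proof:* Take $m=L^2$, single-item blocks, $s_\ell=\ell$ and $|E_\ell|=64\ell$. An item of level $\ell$ costs $c_\ell=(L+1)^{L-\ell}$, where gate items count as level $0$. The budget is $b=mc_0+\sum_{\ell=1}^L\ell c_\ell$. For $0\le i\le L$,
$$\sum_{\ell>i}\ell c_\ell<c_i.\tag{6}$$
So a feasible set has at most $m$ gate items and contains at most one key. Both $n$ and $r$ are $\Theta(L^2)$.

Each level item is independently *marked*, *good* or *bad*, with probabilities $\frac12,\frac14,\frac14$. Its label says only whether it is marked. For a set with $x$ marked, $y$ good and $z$ bad items, put
$$P_\ell=2\cdot\mathbf 1[x\ge1],\qquad U_\ell=y-z-xy.$$
Then $\delta_\ell=\mathbf 1[x=0]$. The marginals of $U_\ell$ for the three types are $-y$, $1-x$ and $-1$. Each is non-increasing and at most $\delta_\ell$. An unmarked item is equally likely to be good or bad, so
$$D_\ell=2\cdot\mathbf 1[x\ge1]+x(y+z)/2,$$
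which is non-negative and non-decreasing. Hence (A)–(C) hold.

For non-negativity, it suffices to consider a feasible $S\supseteq G_{\alpha^*}$ of depth $d\ge1$. By (6), $S\cap E_i=K_i$ for $i<d$, and $|S\cap E_d|\le d$. The levels before $d$ contribute $\binom d2$. At level $d$,
$$-U_d\le xy+z\le\binom{x+y}2+\binom z2+1\le\binom d2+1.$$
The later levels contribute non-negatively, so (4) is non-negative.

Finally, $A\le1+2L$. Lemma 4 and (5) give a ratio of $O(1/L)$. $\Box$

**Theorem 2.** *For infinitely many $r$, every query-bounded algorithm has ratio $O(1/\log r)$ on some cardinality-constrained instance whose utility is adaptive submodular, pointwise submodular and 1-fold non-negative.*

*Proof:* Let $s_\ell=L2^{L-\ell}$ and $R=\sum_\ell s_\ell$. Take $m=2^L$, blocks of size $R+1$, and $r=m(R+1)+R$. Two different keys do not fit together. Level $\ell$ is standard, with $16s_\ell r$ items and
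$$q=1/r,\qquad\nu_\ell=\ell/s_\ell\le1,\qquad t_\ell=16s_\ell/\ell\ge1.$$
Then $\log r=\Theta(L)$ and $n=O(L^28^L)$. Lemmas 3 and 5 give both forms of submodularity.

Consider a feasible $S\supseteq G_{\alpha^*}$ of depth $d$, with $x_i$ bad and $y_i$ good items in level $i$. Outside the key and $K_1,\dots,K_{d-1}$, it has at most $\sum_{i\ge d}s_i<2s_d$ items. Hence $\sum_ix_i<2s_d$, and $y_i\le2s_i$ for $i\le d$. The negative terms in (4) total
$$\sum_{i\le d}\frac{i^2x_iy_i}{16s_i^2}\le\frac{d^2}{8s_d}\sum_{i\le d}x_i\le\frac{d^2}4.$$
The positive terms total at least $1+\binom d2\ge d^2/4$. So $f$ is 1-fold non-negative.

A policy that completes no key finds at most $qr=1$ good item in expectation. Thus $A\le2+\sum_\ell\nu_\ell t_\ell=2+16L$. Lemma 4 and (5) give a ratio of $O(1/L)$. $\Box$

### 4.2. Algorithm Design

We now give polynomial-time policies that match both bounds. Each is a random choice among $\pi^1$ and the candidates below.

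**Design of $\pi^{blk}$.** Let $h=\lceil\sqrt r\rceil$ and $\rho=1/(2h)$. Split the $r$ cheapest items, in order of increasing cost, into batches $B_1,\dots,B_J$ of size $h$, the last possibly smaller. Then $J\le h$. Put $C_a=c(B_1\cup\dots\cup B_a)$ for $0\le a<J$, and $C_J=b$.

In round $a=1,\dots,J$, the candidates are the unproposed items outside $B_1\cup\dots\cup B_{a-1}$ that have positive marginal. Using a $\frac12$-approximation for linear knapsack, find a set $M_a$ of candidates of cost at most $C_a-C_{a-1}$ whose total marginal is at least half the maximum. Propose $M_a$.

For $a<J$, any $h+1$ candidates cost more than $B_a$, so $|M_a|\le h$. Also $|M_J|\le h$, because $B_1\cup\dots\cup B_{J-1}\cup M_J$ is feasible. Thus $\pi^{blk}$ is feasible and $\rho$-sparse.

**Density phases.** A *density phase with budget $\beta$* repeats the following step. Among unproposed items with positive marginal and cost at most $\beta$, find one with the largest ratio of marginal to cost. Propose it alone if the proposals of this phase would still cost at most $\beta$. If it does not fit, or no such item exists, end the phase.

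**Design of $\pi^{dbl}$.** Let $J=\lceil\log_2(r+1)\rceil+1$ and $\rho=1/(2J)$. Put $C_0=0$ and $C_a=2^{a-J}b$ for $1\le a\le J$. For $a=1,\dots,J-1$, run a density phase with budget $\beta_a=C_a/2$. The proposals of the first $a$ phases cost at most $C_a$.

**Design of $\pi^{rnd}$.** Select a uniformly random subset of $E_{small}=\{e:c_e\le b/(r+1)\}$. This set has at most $r$ items, since otherwise $r+1$ of them would be feasible. Hence $E_{small}$ is feasible.

### 4.3. Performance Analysis

We cut the optimal run into pieces according to its remaining budget. Given $0=C_0<\dots<C_J=b$, let $\sigma_a$ be $\pi^{opt}$ stopped just before its cost would exceed $b-C_a$. Thus $\sigma_0=\pi^{opt}$, and $\sigma_J$ selects nothing.

Let $Q_a$ consist of the items that $\sigma_a$ selects after $\sigma_{a+1}$ stops, except the first such item. That first item takes the cost above $b-C_{a+1}$. So the sets $Q_a$ are disjoint and $c(Q_a)\le C_{a+1}-C_a$.

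**Lemma 6.** *Let $\pi$ be $\rho$-sparse with gain $g$, and let $0\le a<J$. Let $\pi_a$ be an initial part of $\pi$ whose proposals always cost at most $C_a$, and let $\psi_a$ be its final observation. Then*
$$f_{avg}(\sigma_a)-f_{avg}(\sigma_{a+1})\le\rho\,\mathrm{OPT}+g+v+\mathbb E\sum_{e\in Q_a}\Delta(e\mid\psi_a)^+.$$

*Proof:* The items of $\sigma_a$ and the proposals of $\pi_a$ are feasible together. Lemma 1 and $f_{avg}(\sigma_a)\le\mathrm{OPT}$ give
$$f_{avg}(\sigma_a)-\rho\,\mathrm{OPT}\le f_{avg}(\pi_a@\sigma_a).$$
By (1), the right side is at most $f_{avg}(\pi_a@\sigma_{a+1})+v+\mathbb E\sum_{e\in Q_a}\Delta(e\mid\psi_a)^+$. When $\pi_a$ runs after $\sigma_{a+1}$, each of its items has marginal at most its weight. Hence $f_{avg}(\sigma_{a+1}@\pi_a)\le f_{avg}(\sigma_{a+1})+g$. $\Box$

**Lemma 7.** *Suppose a density phase with budget $\beta$ proposes $V'$ and ends with observation $\psi$. There is an $\eta\ge0$ such that:*

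1. *$w(e)\ge\eta c_e$ for all $e\in V'$;*
2. *$\Delta(e\mid\psi)^+\le\eta c_e$ for every unproposed $e$ with $c_e\le\beta$;*
3. *$\eta(\beta-c(V'))\le v$.*

*In particular, $\eta\beta\le w(V')+v$.*

*Proof:* If no candidate remains, take $\eta=0$. Otherwise, let $\eta$ be the density of the item that did not fit. It was a candidate throughout the phase, with density at least $\eta$, which gives (1) of the list. It is the densest remaining candidate, which gives (2). Its cost exceeds $\beta-c(V')$ and its marginal is at most $v$, which gives (3). $\Box$

**Theorem 3.** *Let $f$ be adaptive submodular and 1-fold non-negative under a knapsack constraint. Running $\pi^1$ and $\pi^{blk}$ with probabilities $\frac1{12}$ and $\frac{11}{12}$ achieves ratio $1/(24\lceil\sqrt r\rceil)$.*

*Proof:* Let $\pi_a$ be the first $a$ rounds of $\pi^{blk}$. We claim that
$$\sum_{a=0}^{J-1}\sum_{e\in Q_a}\Delta(e\mid\psi_a)^+\le5w(V).$$
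Divide the items $e\in Q_a$ with positive terms into three classes.

- *Items proposed in the first $a$ rounds.* Each term is at most $w(e)$. These terms total at most $w(V)$.
- *Other items outside $B_1\cup\dots\cup B_a$.* They are candidates in round $a+1$ and fit its budget together, so they contribute at most $2w(M_{a+1})$. Over all $a$, this is at most $2w(V)$.
- *Other items in some $B_i$ with $i\le a$.* Each was a candidate in round $i$, with a marginal at least as large. Over all $a$, those in $B_i$ fit the budget $c(B_i)$ of that round, so they contribute at most $2w(M_i)$. Over all $i$, this is at most $2w(V)$.

Summing Lemma 6 over $a$ and using (2),
$$\mathrm{OPT}-f_0\le J\rho\,\mathrm{OPT}+J(g+v)+5g/\rho\le\tfrac12\mathrm{OPT}+hv+11hg.$$
Hence $\mathrm{OPT}\le2h\,f_{avg}(\pi^1)+22h\,f_{avg}(\pi^{blk})$. $\Box$

**Theorem 4.** *Let $f$ be adaptive submodular and 1-fold non-negative under a knapsack constraint. Suppose that $f$ is pointwise submodular or that the constraint is a cardinality constraint. Running $\pi^1$, $\pi^{dbl}$ and $\pi^{rnd}$ with probabilities $\frac4{13},\frac7{13},\frac2{13}$ achieves ratio $1/(26J)$, where $J=\lceil\log_2(r+1)\rceil+1$.*

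*Proof:* Let $\pi_a$ be the first $a$ phases of $\pi^{dbl}$, and let $V_a$ be the proposals of phase $a$. For $a\ge1$ we have $c(Q_a)\le2\beta_a$.

Consider the sum in Lemma 6. Items already proposed contribute at most their weights. At most one item of $Q_a$ costs more than $\beta_a$, and it contributes at most $v$. By Lemma 7, the rest contribute at most $2w(V_a)+2v$. Summing over $1\le a<J$,
$$f_{avg}(\sigma_1)\le f_0+(J-1)(\rho\,\mathrm{OPT}+g+4v)+3g/\rho\le f_0+\tfrac12\mathrm{OPT}+7Jg+4(J-1)v.\tag{7}$$

For the last piece of the optimal run, we show that
$$\mathrm{OPT}-f_{avg}(\sigma_1)\le v+4f_{avg}(\pi^{rnd}).\tag{8}$$
The first item after $\sigma_1$ contributes at most $v$ in expectation. Since $C_1\le b/(r+1)$, we have $Q_0\subseteq E_{small}$. Under a cardinality constraint this set is empty, so (8) holds.

Under pointwise submodularity, $Q_0$ contributes at most $f(Q_0,\phi)-f(\emptyset,\phi)\le f(Q_0,\phi)$ in realization $\phi$. Feige et al. (2011) show that a uniformly random subset attains, in expectation, at least a quarter of the maximum of any non-negative submodular function. Applying this to $f(\cdot,\phi)$ on the feasible set $E_{small}$ proves (8).

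Adding (7) and (8), and using $J\ge2$,
$$\mathrm{OPT}\le2J\big(4f_{avg}(\pi^1)+7f_{avg}(\pi^{dbl})+2f_{avg}(\pi^{rnd})\big).\qquad\Box$$

With 2-fold non-negativity, the optimal run need not be cut.

**Theorem 5.** *Let $f$ be adaptive submodular and 2-fold non-negative under a knapsack constraint. Let $\pi$ be one density phase with budget $b$ and $\rho=\frac12$. Running $\pi^1$ and $\pi$ with probabilities $\frac14$ and $\frac34$ achieves ratio $\frac18$.*

*Proof:* Let $X$ be the set selected by $\pi^{opt}$, and let $\psi$ be the final observation of $\pi$. By Lemma 7,
$$\sum_{e\in X}\Delta(e\mid\psi)^+\le w(V\cap X)+\eta\big(b-c(V\cap X)\big)\le w(V)+v.$$
Both $X$ and $V$ are feasible, so Lemma 1 applies. With (1) and (2), it gives
$$\tfrac12\mathrm{OPT}\le f_{avg}(\pi@\pi^{opt})\le f_{avg}(\pi)+2g+v\le3f_{avg}(\pi)+f_{avg}(\pi^1).\qquad\Box$$

*Remark:* Theorems 1 and 2 need random states. With a single realization, an optimal set splits into one item and two sets of cost at most $b/2$. Its value is at most the sum of their values. A 1-fold non-negative utility for budget $b$ is 2-fold non-negative for budget $b/2$. So Theorem 5, mixed with $\pi^1$, gives ratio $\frac1{17}$. An adaptive run cannot be split in this way, because its second half needs the observations of its first.

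## 5. $k$-System Constraint

### 5.1. Hard Instances

For $k$-systems the loss is polynomial even with pointwise submodularity, and already for $k=1$.

**Theorem 6.** *For infinitely many $r$, every query-bounded algorithm has ratio $O(1/\sqrt r)$ on some partition matroid instance whose utility is adaptive submodular, pointwise submodular and 1-fold non-negative.*

*Proof:* Take $m=L^2$ and single-item blocks. Each gate pair is a part of capacity $1$, and $E_\ell$ is a part of capacity $s_\ell=\ell$. Thus $r=\Theta(L^2)$. Level $\ell$ is standard, with $16\ell r$ items, $q=1/r$ and $\nu=t=1$. Then $n=O(L^4)$, and Lemmas 3 and 5 apply.

A feasible $S\supseteq G_{\alpha^*}$ of depth $d$ meets each earlier level exactly in its target. Those levels contribute $\binom d2$, while $U_d\ge-xy\ge-\binom d2$. So $f$ is 1-fold non-negative. As in Theorem 2, $A\le L+2$. Lemma 4 and (5) finish the proof. $\Box$

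For $k\ge2$, the best singleton is optimal up to a constant factor.

**Theorem 7.** *For adaptive submodular, 1-fold non-negative utilities, $\pi^1$ achieves ratio $1/r$ under any downward-closed constraint. For infinitely many $r$, every query-bounded algorithm has ratio $O(1/r)$ on some 2-system instance whose utility is in addition pointwise submodular.*

*Proof:* The first claim follows from $\mathrm{OPT}\le f_0+rv$.

For the second, take $L=1$, $s_1=m$ and single-item blocks. The level consists of $m^4$ consecutive groups of $m$ items. A set is feasible if it obeys three rules:

1. It has at most one item from each gate pair.
2. It has at most $m$ level items.
3. If it contains a key, it meets at most one group.

Thus $r=2m$ and $n=m^5+2m$.

To see that this is a 2-system, let $S$ be a maximal feasible subset of some set. If $|S|\ge m$, it has at least half the size of any feasible set. If $|S|<m$, rule 3 cannot block an extension of $S$. Then $S$ is maximal in the partition matroid given by rules 1 and 2, so it has maximum size.

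Each group is independently all good with probability $q=m^{-4}$, and all bad otherwise. Labels equal types. Suppose $T$ has $y$ good and $x$ bad items and meets $j$ good groups. Let $z$ count the pairs of items of $T$ that lie in different groups and are not both bad. Put
$$P=y+\min\{x,1\}+m^2j-z,\qquad U=y.$$
The function $P$ is submodular. It is non-negative for $|T|\le m$, because $z\le m^2$, and $z=0$ when $j=0$. Hence $f$ is 1-fold non-negative.

For an item $e$ in group $H$,
$$\delta(e\mid T)=\begin{cases}1-|T\setminus H|&\text{if $T$ meets $H$ and $H$ is good,}\\ -y&\text{if $T$ meets $H$ and $H$ is bad,}\\ q\,(m^2+1-|T|)+(1-q)(\mathbf 1[x=0]-y)&\text{if $T$ misses $H$.}\end{cases}$$
Each expression is non-increasing in $T$. The third averages two numbers that are both at least $\max\{1-|T|,-y\}$. So $\delta$ does not rise when $T$ first meets $H$, and (A) holds.

An admissible set lies in one group. There $z=0$, so $P$ and $P-U=\min\{x,1\}+m^2j$ are non-negative and non-decreasing. Also $\delta\ge1$ at the empty set, after which $\delta=1$ in a good group and $\delta=0$ in a bad group. Hence (B) and the additional hypotheses of Lemma 3 hold. Condition (C) is vacuous.

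A good group exists with probability at least $1-1/e$, so $\mathrm{OPT}\ge m/2$ by Lemma 4. A policy that completes no key meets a good group with probability at most $mq=m^{-3}$. If it meets none, its utility is at most $2$. Therefore $A\le2+m^{-3}(m+m^3)\le4$, and Lemma 4 gives a ratio of $O(1/m)$. $\Box$

### 5.2. Algorithm Design

The policy $\pi^{grd}$ is $\frac12$-sparse. In each round it considers the unproposed items $e$ with positive marginal for which $V+e$ is feasible, where $V$ is the set proposed so far. It proposes one with the largest marginal, and it stops when there is none. Unlike in the sampling policy of Tang (2021b), a rejected item keeps its place in the constraint.

### 5.3. Performance Analysis

**Theorem 8.** *If $f$ is adaptive submodular and 2-fold non-negative under a $k$-system constraint, then $f_{avg}(\pi^{grd})\ge\mathrm{OPT}/(4k+2)$.*

*Proof:* We use the standard counting argument for greedy on $k$-systems. Let $X$ be the set selected by $\pi^{opt}$, and let $\psi$ be the final observation of $\pi^{grd}$. Weights are non-increasing in the order of proposal. So for $\tau>0$, the proposals of weight at least $\tau$ form a prefix $V_\tau$.

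Let $X_\tau=\{e\in X:\Delta(e\mid\psi)\ge\tau\}$. No item of $X_\tau\setminus V_\tau$ can be added feasibly to $V_\tau$, since otherwise the next proposal would have weight at least $\tau$. Thus $V_\tau$ is a maximal feasible subset of $V_\tau\cup X_\tau$, and $|X_\tau|\le k|V_\tau|$.

Integrating over $\tau$ gives $\sum_{e\in X}\Delta(e\mid\psi)^+\le k\,w(V)$. Since $X$ and $V$ are feasible, Lemma 1, (1) and (2) give
$$\tfrac12\mathrm{OPT}\le f_{avg}(\pi^{grd})+2kg\le(2k+1)f_{avg}(\pi^{grd}).\qquad\Box$$

*Remark:* The case $k=1$ under 1-fold non-negativity is not settled. Theorems 6 and 7 place the best ratio for matroids between $1/r$ and $O(1/\sqrt r)$.

## References

Amanatidis, G., F. Fusco, P. Lazos, S. Leonardi, R. Reiffenhäuser. 2020. Fast adaptive non-monotone submodular maximization subject to a knapsack constraint. *NeurIPS*. arXiv:2007.05014.

Benaloh, J., J. Leichter. 1988. Generalized secret sharing and monotone functions. *CRYPTO*.

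Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2014. Submodular maximization with cardinality constraints. *SODA*.

Chen, Y., A. Kuhnle. 2026. Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions. arXiv:2605.07902.

Feige, U., V. Mirrokni, J. Vondrák. 2011. Maximizing non-monotone submodular functions. *SIAM Journal on Computing* 40(4).

Feldman, M., C. Harshaw, A. Karbasi. 2017. Greed is good: Near-optimal submodular maximization via greedy optimization. *COLT*.

Golovin, D., A. Krause. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research* 42.

Gotovos, A., A. Karbasi, A. Krause. 2015. Non-monotone adaptive submodular maximization. *IJCAI*.

Han, K., S. Cui, T. Zhu, J. Tang, B. Wu, H. Huang. 2021. The power of randomization: Efficient and effective algorithms for constrained submodular maximization. arXiv:2106.07116.

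Harshaw, C., M. Feldman, J. Ward, A. Karbasi. 2019. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*. arXiv:1904.09354.

Nemhauser, G. L., L. A. Wolsey. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3(3).

Pedramfar, M., V. Aggarwal. 2027. The origin matters: Optimal approximation for monotone submodular maximization with feasible queries. arXiv:2612.41940.

Tang, S. 2021a. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization in linear time. *Theoretical Computer Science* 850. arXiv:2008.05004.

Tang, S. 2021b. Beyond pointwise submodularity: Non-monotone adaptive submodular maximization subject to knapsack and $k$-system constraints. arXiv:2104.04853.
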